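# A Note on the Number of Split Cuts Needed to Derive an Intersection Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $m$-row intersection cut generated by a lattice-free simplex, Dey's lower bound on the split rank is at most $\lceil\log_2(m+1)\rceil$. We show that, for infinitely many $m$, such a cut can be facet-defining, have split rank $\Theta(m)$, and require $2^{\Theta(m)}$ split cuts, even when earlier cuts may be reused. The relaxation has only $m+1$ columns. The proof associates with every unsatisfiable CNF formula a simplex cut whose split derivations correspond to resolution refutations of the formula.

We then allow branching and arbitrary polyhedral disjunctions on the integer variables. For every $d\ge2$ dividing $m$, we construct an intersection cut of finite split rank with $m+d$ columns whose derivation requires at least $(1+m/d)^d/(d-1)^2$ disjunctive terms. Among relaxations whose columns positively span $\mathbb R^m$, this is optimal up to a constant factor for fixed $d$, and up to a factor $(m-1)^2$ for $d=m$. All instances have polynomial encoding size. All bounds concern exact derivation in the original variables.

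---

The split rank of an inequality counts the rounds of split cuts needed to obtain it. A round may contain any number of cuts, whereas an algorithm pays for each cut it generates. To judge the benefit of adding an inequality directly, one would therefore also like to know how many split cuts it replaces.

We study this question for the set
$$x=f+\sum_{j=1}^n r^jy_j,\qquad x\in\mathbb Z^m,\quad y\in\mathbb R^n_+,\tag{1}$$
with rational data and $f\notin\mathbb Z^m$. Let $P$ be a closed convex set whose interior contains $f$ and no integer point, and let $\pi^P$ be the gauge of $P-f$. The *intersection cut* (Balas [3]) generated by $P$ is
$$\sum_{j=1}^n\pi^P(r^j)y_j\ge1.\tag{2}$$
We call (2) a *simplex cut* if $n=m+1$, $P$ is a simplex, and the columns point from $f$ to its vertices.

This is the basic case of a theorem of Dey [15]: if $l$ integer points lie on the boundary of the simplex, no two on the same facet, then the split rank is at least $\lceil\log_2 l\rceil$. Since $l\le m+1$, the bound is at most logarithmic. Some simplex cuts have infinite rank [10]. Our interest is in those that split cuts do derive.

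We show that such cuts can be exponentially expensive. From an unsatisfiable formula of resolution depth $D$ and resolution size $S$, we construct a facet-defining simplex cut whose split rank lies in $[D,D+3]$ and for which the least number of split cuts lies in $[S,3S+2m]$. Here $m$ is linear in the number of variables and clauses, so known formulas give a lower bound of $2^{\Omega(m)}$.

A simplex cut always follows from one disjunction with $m+1$ terms. Our second result shows how this changes as columns are added. With $m+d$ columns and $d$ fixed, $\Omega(m^d)$ terms can be necessary in any branch-and-cut derivation. With $2m$ columns, $2^m/(m-1)^2$ terms can be necessary. The examples are small perturbations of a product of the mixing sets studied in [15].

Section 1 gives definitions and earlier results. Section 2 proves the two lower bounds, and Section 3 discusses their limits.

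## 1 Split Length: Definition and Literature Review

Let $M^I$ denote the set (1) and $M^0$ its linear relaxation. A *split disjunction* is $(a\cdot x\le b)\vee(a\cdot x\ge b+1)$ with $a,b$ integral. A *split cut* for a polyhedron is an inequality valid for its intersection with each side of such a disjunction. Adding all split cuts gives the *split closure*. The *split rank* of an inequality is the least number of closure operations, starting from $M^0$, after which it is valid.

**Definition 1 (Disjunctive proof)** *A disjunctive proof is a finite sequence of lines. A line consists of a linear inequality, a polyhedron in $\mathbb R^m$ called its domain, and finitely many polyhedra in $\mathbb R^m$ called its terms. We require the following.*

1. *The terms cover the integer points of the domain.*
2. *For each term $E$, the inequality is implied by $M^0$, the condition $x\in E$, and the earlier lines whose domains contain $E$.*

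*The last line has domain $\mathbb R^m$ and carries the inequality to be proved. The size of the proof is its total number of terms. If all domains are $\mathbb R^m$, it is a cutting-plane proof.*

By induction, each line is valid for the points of $M^I$ with $x$ in its domain. The definition includes branch-and-cut with disjunctive cuts: a local cut has its node as domain, and the leaves of the tree are the terms of the last line.

**Definition 2 (Split length)** *A split proof is a cutting-plane proof whose last line has the single term $\mathbb R^m$ and whose other lines use split disjunctions. The split length of an inequality is the least number of these other lines in a split proof of it.*

The split closure of a rational polyhedron is a rational polyhedron generated by finitely many split cuts [10, 1]. Hence an inequality of split rank $\rho$ has a split proof whose cuts fall into $\rho$ rounds, each using only earlier rounds.

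Dey and Louveaux [17] determine which two-row facets have finite split rank. Basu, Cornuéjols and Margot [4] characterize finite rank in any dimension by their *2-hyperplane property*. We use the following special case of their theorem.

> (F) Let $P$ be a rational lattice-free polytope with $f$ in its interior, each of whose vertices lies on a half-line $f+\mathbb R_+r^j$. If all integer points of $P$ are 0–1 vectors, then (2) has finite split rank.

For pure 0–1 programs, Dash [12] proves exponential lower bounds on split length by interpolation. Gläser and Pfetsch [20] do so for branch-and-bound with split disjunctions. In both cases the exponent is a fractional power of the number of variables. Random formulas with $p$ variables and polynomially many clauses are hard for Chvátal–Gomory proofs [19, 23], with a bound of $2^{\tilde\Omega(p)}$ in [19]. Dash and Dubey [14] obtain linear split rank from Tseitin formulas. In fixed dimension, Bhardwaj and Narayanan [5] give polynomial-size split proofs for pure integer programs.

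Dadush and Tiwari [11] give a compact mixed integer system with $m$ integer variables that needs branch-and-bound trees of size $2^m/m$; see also Dey, Dubey and Molinaro [16]. These bounds concern trees, and do not allow derived cuts to be reused.

The closest result on lattice-free sets is due to Dash *et al.* [13]. They construct a set that cannot be covered by fewer than exponentially many split sets, which also bounds split length. Their set is itself built from exponentially many triangles. We know of no published superpolynomial bound on the split length of an intersection cut for (1) that has finite rank and polynomial encoding size.

## 2 Lower Bounds on Split Length and Proof Size

Both constructions have the form
$$y_j=\ell_j(x)+g^j\cdot z\ge0\quad(j=1,\dots,m+d),\qquad x\in\mathbb Z^m,\ z\in\mathbb R^d,\tag{3}$$
where the $\ell_j$ are affine and the data are rational. The inequality to be proved is $\bar1\cdot z\ge0$, where $\bar 1$ is the all-ones vector. We first give conditions under which it is an intersection cut.

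**Proposition 3** *Suppose that*

1. *the map $(x,z)\mapsto y$ is a bijection of $\mathbb R^{m+d}$;*
2. *$g^j\cdot\bar1>0$ for all $j$;*
3. *$\bar1\cdot z$ is a positive multiple of $\alpha\cdot y-1$ for some $\alpha>0$;*
4. *$\bar1\cdot z\ge0$ is valid for (3), and each $y_j$ is positive at some feasible point where this inequality is tight.*

*Then (3) is an instance of (1) with $m+d$ columns, and $\bar1\cdot z\ge0$ is the intersection cut generated by $P=\operatorname{conv}\{f+r^j/\alpha_j\}$. The integer points of $P$ are the $x$-parts of the tight feasible points.*

**Proof:** Inverting the bijection gives $x=f+\sum_jr^jy_j$, where the $r^j$ span $\mathbb R^m$. Moving $z$ along $\bar1$ with $x$ fixed shows that $\sum_j(g^j\cdot\bar1)r^j=0$. Thus the columns positively span $\mathbb R^m$, and $f$ is interior to $P$.

The polytope $P$ is the image of $\{y\ge0:\alpha\cdot y=1\}$, which gives the last assertion. Every interior point of $P$ is the image of some $y\ge0$ with $\alpha\cdot y<1$, and so is not integral. Finally, $\pi^P(r^j)\le\alpha_j$. If this were strict, (2) would cut off a tight feasible point with $y_j>0$. □

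We write an inequality as $c(x,z)\ge0$ with $c$ affine, and let $\beta(c)\in\mathbb R^d$ be its vector of $z$-coefficients. The next observation is a dual form of the argument in [15].

**Proposition 4** *Let $c$ be a line of a disjunctive proof for (3), and let $E$ be one of its terms. Let $Y$ be a nonempty set of points of $M^I$ with $x\in E$ at which $c$ is tight. Then*
$$\beta(c)=\sum_h\theta_h\beta(c_h),\qquad\theta_h>0,$$
*where each $c_h$ is tight on all of $Y$ and is either a constraint of (3) or an earlier line whose domain contains $E$.*

**Proof:** The polyhedron on which $c$ is verified for the term $E$ contains $Y$, so it is nonempty. By Farkas' lemma, $c=\sum_h\theta_hc_h+s$, where $s$ is an affine function of $x$ that is nonnegative on $E$. On $Y$, all summands are nonnegative and their sum is zero. □

### 2.1 Simplex Cuts

In this subsection $d=1$, so $z$ and $\beta(c)$ are scalars.

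First consider what counting points can give. Take $l$ boundary integer points as in Dey's theorem. Go through a split proof in order, discarding points so that every inequality with $\beta>0$ is tight at no more than one remaining point. By Proposition 4, each split cut forces at most one discard, and at most one point remains at the end. The split length is therefore at least $l-1$, a bound that never exceeds $m$.

To do better, we use the face structure of the set of tight points. The plan is as follows.

- Step 1: Place the vertices of a cube on the boundary of a simplex, so that the facets of the simplex meet the cube in faces prescribed by a formula.
- Step 2: Convert each split cut into at most one resolution step.
- Step 3: Convert each resolution step into at most three split cuts.

A *literal* is one of the functions $u_i$ or $1-u_i$, where $1\le i\le p$. A *clause* $C$ is a set of literals on distinct variables, and $C(u)$ denotes their sum. The clause is *false* at $u\in\{0,1\}^p$ if $C(u)=0$. Let $\Phi$ be an unsatisfiable formula, that is, a set of nonempty clauses at least one of which is false at each point of $\{0,1\}^p$.

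A *resolution step* derives the clause $A\cup B$ from $A\cup\{u_i\}$ and $B\cup\{1-u_i\}$, where $A$ and $B$ do not involve $u_i$. A *refutation* derives the empty clause from $\Phi$, with reuse of clauses allowed. Let $S(\Phi)$ and $D(\Phi)$ be the least number of steps and the least depth of a refutation.

Let $\varphi_1,\dots,\varphi_k$ list the functions $C(u)$ for $C\in\Phi$, together with the functions $2p\lambda(u)+1$ for all literals $\lambda$. Thus $k=|\Phi|+2p$. Define
$$\hat\varphi_j(u,w)=\varphi_j(u)+\varphi_j(0)(w-1).$$
This is a linear function whose coefficients have absolute values summing to at most $5p$. Also $\varphi_j(0)\ge0$.

The integer variables are $x=(u,v)\in\mathbb Z^p\times\mathbb Z^k$, so $m=|\Phi|+3p$. Write
$$w=1-\sum_jv_j,\qquad \delta=\frac1{50p^2k},$$
and consider the $m+1$ constraints
$$z+u_i+w\ge0\qquad(i=1,\dots,p),\tag{4}$$
$$z+(p+1)w-\sum_iu_i\ge0,\tag{5}$$
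$$z+v_j+\delta\hat\varphi_j(u,w)\ge0\qquad(j=1,\dots,k).\tag{6}$$
After scaling, all coefficients are integers of absolute value $O(m^3)$.

The points $(u,v,z)=(u,0,0)$ with $u\in\{0,1\}^p$ are feasible. We call them the *cube points*. The constraints tight at a cube point are exactly those in (6) that come from clauses false at $u$. By a *face* we mean the vertex set of a nonempty face of this cube.

**Example 5** *Let $\Phi$ consist of $\{u_1\}$, $\{1-u_1,u_2\}$ and $\{1-u_2\}$. The corresponding constraints are tight on the edge $u_1=0$, the vertex $(1,0)$ and the edge $u_2=1$ of the square. No two of these faces cover the square. By Proposition 4, a first-round split cut with $\beta>0$ cannot be tight at all four cube points. The first two faces do cover the edge $u_2=0$, and this corresponds to deriving the clause $\{u_2\}$.* □

**Proposition 6** *Suppose that $T$ clauses are given, and that one of them is false at each point of a face $F$. Then a clause false on all of $F$ can be derived from them in at most $2^{T-1}-1$ resolution steps.*

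**Proof:** Discard the clauses that are false nowhere on $F$. If some clause is false on all of $F$, we are done. Otherwise every clause involves a variable that is free on $F$. Some free variable $u_i$ then occurs with both signs, since otherwise one point of $F$ would satisfy every clause. In particular $T\ge2$.

Each of the faces $F\cap\{u_i=0\}$ and $F\cap\{u_i=1\}$ satisfies the hypothesis with at most $T-1$ clauses. By induction, derive a clause false on each. If one of the two clauses does not involve $u_i$, it is false on $F$. Otherwise resolve them on $u_i$. The total is at most $2(2^{T-2}-1)+1$ steps. □

**Proposition 7** *For (4)–(6), the inequalities*
$$z+\delta\varphi_j(u)\ge0\qquad(j=1,\dots,k)\tag{7}$$
*can be derived with $2k$ split cuts in two rounds. Moreover, the section $z=0$ of the linear relaxation is bounded.*

**Proof:** Take a point of the linear relaxation. Let $\mu=\max\{|w|,\|u\|_\infty\}$, and write $a^+=\max\{a,0\}$. Constraints (4) and (5) imply
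$$-z-w\le u_i\le pz+2pw,\qquad(p+1)z+(2p+1)w\ge0.$$
Together with (6), this gives
$$\mu\le pz^++2pw^+,\qquad-v_i\le z^++5p\delta\mu\quad\text{for all }i.\tag{8}$$

We claim that
$$z\ge5p\delta\mu\quad\text{whenever } w\ge2\text{ or some }v_j\ge1.\tag{9}$$
In the first case, $w\le2(w-1)=-2\sum_iv_i$. In the second, $w\le-\sum_{i\ne j}v_i$. In either case $w^+\le2k(z^++5p\delta\mu)$, so (8) yields
$$\mu\le5pkz^++\tfrac25\mu.$$
Hence $\mu\le10pkz^+$, that is, $5p\delta\mu\le z^+$. If $z<0$, then $\mu=0$, contradicting (4). This proves (9).

In the first round, derive $z+\delta\hat\varphi_j(u,w)\ge0$ from $(v_j\le0)\vee(v_j\ge1)$. It holds on the first side by (6), and on the second by (9).

In the second round, derive (7) from $(w\le1)\vee(w\ge2)$. On the first side, $\varphi_j(u)\ge\hat\varphi_j(u,w)$. On the second, $\mu\ge 2$, so $|\varphi_j(u)|\le5p\mu$ and (9) applies.

Finally, if $z=0$, then (9) forces $w<2$. Now (8) and $\sum_jv_j=1-w$ bound all variables. □

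**Theorem 8** *Let $\Phi$ be an unsatisfiable formula in $p$ variables, and let $m=|\Phi|+3p$. For (4)–(6), the inequality $z\ge0$ is a facet-defining $m$-row simplex cut, and*
$$D(\Phi)\le\text{split rank}\le D(\Phi)+3,$$
$$S(\Phi)\le\text{split length}\le3S(\Phi)+2m.$$
*Every cutting-plane proof of it with at most $T$ terms per line has at least $S(\Phi)/2^{T-1}$ lines.*

**Proof:** *Lower bounds.* Consider a cutting-plane proof. For a constraint or line $c$, let $F(c)$ be the set of cube points at which it is tight. Since $c$ is affine and nonnegative on the cube points, $F(c)$ is empty or a face.

For each $c$ with $\beta(c)>0$ and $F(c)\neq\emptyset$, we derive a clause that is false on $F(c)$. If $c$ is a constraint, a clause of $\Phi$ serves. Otherwise, its terms cover $F(c)$ by at most $T$ nonempty sets. By Proposition 4, each of these sets lies in $F(c_h)$ for some constraint or earlier line with $\beta(c_h)>0$. A clause false on $F(c_h)$ is already available. Proposition 6 therefore supplies the required clause in at most $2^{T-1}-1$ further steps.

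The last line is tight at every cube point, so its clause is empty. This proves the final assertion. In a split proof, each split cut costs at most one resolution step and the last line costs none. Hence the split length is at least $S(\Phi)$. If the cuts form $\rho$ rounds, the $c_h$ can be taken from earlier rounds, and the refutation has depth at most $\rho$. Hence the split rank is at least $D(\Phi)$.

*Upper bounds.* This direction parallels the simulation of resolution by cutting planes in [9]. For a clause $C$, let $I(C)$ be the inequality $z+\delta C(u)\ge0$. First derive (7), which includes $I(C)$ for all $C\in\Phi$.

If $C\subsetneq C'$ are clauses, then $I(C')$ follows from $I(C)$ and (7) by one split cut, using
$$(C'(u)-C(u)\ge0)\ \vee\ (C'(u)-C(u)\le-1).$$
The first side is immediate. On the second, let $-\eta$ be the least value of any literal, so that $\eta\ge1/p$. Then (7) gives $z\ge\delta(2p\eta-1)\ge\delta p\eta$, while $C'(u)\ge-p\eta$.

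If $K$ does not involve $u_i$, then $I(K)$ follows from $I(K\cup\{u_i\})$ and $I(K\cup\{1-u_i\})$ using $(u_i\le0)\vee(u_i\ge1)$. A resolution step thus costs at most three split cuts. Since $I(\emptyset)$ is $z\ge0$, the split length is at most $3S(\Phi)+2k$.

For the rank, we show that $I(K')$ has rank at most $h+3$ whenever the clause $K'$ contains a clause $K$ derived at depth $h$. The case $h=0$ was just proved. Suppose that $K$ is obtained by resolving on $u_i$. If $K'$ involves $u_i$, it contains one of the premises, and induction applies. Otherwise, apply induction to $K'\cup\{u_i\}$ and $K'\cup\{1-u_i\}$, and split on $u_i$.

*The cut is a facet-defining simplex cut.* The upper bounds show that $z\ge0$ is valid. It is tight at the cube points and at the feasible points $(u,v,z)=(0,e^j,0)$. These include $m+1$ affinely independent points, so it is facet-defining. Each constraint has positive slack at one of them.

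By Proposition 7, the section $z=0$ is then an $m$-dimensional polytope defined by $m+1$ inequalities $\ell_j(x)\ge0$. It is therefore a simplex, and $\sum_j\alpha_j\ell_j\equiv1$ for some $\alpha>0$. Thus $\alpha\cdot y-1=(\sum_j\alpha_j)z$. In particular, $y$ determines $z$ and then $x$. Proposition 3 completes the proof. □

Urquhart [24] constructs an infinite family of unsatisfiable Tseitin formulas with $p$ variables, $O(p)$ clauses and $S(\Phi)\ge2^{\Omega(p)}$. Since $S(\Phi)<2^{D(\Phi)}$ and $D(\Phi)\le p$, we obtain the following.

**Corollary 9** *There is an $\varepsilon>0$ such that, for infinitely many $m$, some facet-defining $m$-row simplex cut of polynomial encoding size has split rank between $\varepsilon m$ and $m$, and split length between $2^{\varepsilon m}$ and $2^m$. Every cutting-plane proof of it with at most $\varepsilon m$ terms per line has at least $2^{\varepsilon m}$ lines.* □

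The last assertion is optimal up to the value of $\varepsilon$, since one line with $m+1$ terms suffices. Also, the difficulty is not inherited from the underlying pure integer program, because Tseitin formulas have Chvátal–Gomory refutations of quasi-polynomial length [11].

Theorem 8 also supports the remark in [15] that split ranks are hard to determine. Approximating resolution depth within any fixed additive constant is PSPACE-hard [7, 8]. Hence computing the split rank of a facet-defining simplex cut is PSPACE-hard, even when the rank is known to be finite.

### 2.2 Coupled Mixing Sets

We now consider arbitrary disjunctive proofs. A standard argument gives the benchmark.

**Proposition 10** *If (1) has $m+d$ columns that positively span $\mathbb R^m$, then every intersection cut has a disjunctive proof of size at most $\min\{\binom{m+d}{d},2^m\}$.*

**Proof:** The polytope $\{\eta:\eta\cdot r^j\le\pi^P(r^j)\ \forall j\}$ has at most $\binom{m+d}{d}$ vertices. By linear programming duality and the validity of (2), the half-spaces $\eta\cdot(x-f)\ge1$ given by these vertices cover $\mathbb Z^m$. Each of them implies (2) on $M^0$. By Doignon's theorem [18], applied to their complements, at most $2^m$ of them already cover $\mathbb Z^m$. □

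Fix $d,q\ge2$. For $t\in\mathbb R^{q-1}$, put $t_0=0$ and define
$$\psi_a(t)=t_a-\frac1q\sum_bt_b+\frac{q-1-a}{q}\qquad(a=0,\dots,q-1).$$
The system $\psi_a(t)+z\ge0$ is the mixing set of Günlük and Pochet [21] with fractions $1/q,\dots,(q-1)/q$. Its mixing inequality is $z\ge0$.

For $0\le b\le q-1$, let $t^b$ be the vector with $b$ zeros followed by ones. Then $\psi_a(t^b)$ is the fractional part of $(b-a)/q$, which vanishes only when $a=b$. For integral $t$,
$$\min_a\psi_a(t)\le0,\quad\text{with equality only at }t^0,\dots,t^{q-1}.\tag{10}$$
To see this, let the minimum be attained at $b$. The difference $\psi_a(t)-\psi_b(t)$ is nonnegative and congruent to $(b-a)/q$ modulo 1, so it is at least $\psi_a(t^b)$. Now average over $a$, noting that the average of the $\psi_a$ is the constant $(q-1)/(2q)$.

Take $d$ copies of this set and couple their continuous variables:
$$y_{i,a}=\psi_a(x^i)+g^{i,a}\cdot z\ge0\qquad(1\le i\le d,\ 0\le a\le q-1).\tag{11}$$
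Here $x^i\in\mathbb Z^{q-1}$, $z\in\mathbb R^d$, and $\|g^{i,a}-e^i\|_\infty\le1/(4d)$. There are $m=d(q-1)$ integer variables and $m+d$ constraints. Let $N=\{0,\dots,q-1\}^d$, and put $x^\sigma=(t^{\sigma_1},\dots,t^{\sigma_d})$ for $\sigma\in N$.

**Proposition 11** *For rational $g^{i,a}$, the inequality $\bar1\cdot z\ge0$ is an intersection cut of finite split rank for (11). Its tight feasible points are the $q^d$ points $(x^\sigma,0)$.*

**Proof:** Let $G$ be any matrix whose entries are within $1/(4d)$ of those of the identity. Then $G$ is invertible. The solution of $\lambda G=\bar1$ satisfies $\|\lambda-\bar1\|_\infty\le\|\lambda\|_\infty/4$, so it is positive.

Given a feasible point, choose $\sigma_i$ to minimize $\psi_a(x^i)$ over $a$. Apply the observation to the matrix with rows $g^{i,\sigma_i}$. By (10),
$$\bar1\cdot z=\sum_i\lambda_i\,g^{i,\sigma_i}\cdot z\ge-\sum_i\lambda_i\psi_{\sigma_i}(x^i)\ge0.$$
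Equality holds throughout exactly when $(x,z)=(x^\sigma,0)$.

Averaging (11) over $a$ gives $\bar y_i=(q-1)/(2q)+\bar g^i\cdot z$. The observation also applies to the rows $\bar g^i$. Hence $y$ determines $z$, and then $x$. Moreover, $\bar1\cdot z$ is a positive combination of the quantities $\bar y_i-(q-1)/(2q)$. Each $g^{i,a}\cdot\bar 1$ is positive, and $y_{i,a}>0$ at $(x^\sigma,0)$ whenever $\sigma_i\ne a$. Thus Proposition 3 applies, and (F) gives finite rank. □

The lower bound requires some notation.

- A *box* is a subset of $N$ obtained by fixing some coordinates. Its dimension is the number of free coordinates.
- For a box $B$, let $V(B)\subseteq\mathbb R^d$ be the orthogonal complement of the vectors $g^{i,a}$ for which $B$ fixes coordinate $i$ to $a$. Then $\dim V(B)=\dim B$, and $V$ preserves inclusion.
- Given $\beta\in\mathbb R^d$ and $\sigma\in N$, write uniquely $\beta=\sum_i\lambda_ig^{i,\sigma_i}$. The *$\beta$-cell* of $\sigma$ is the box through $\sigma$ that fixes the coordinates with $\lambda_i\neq0$.

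The representation of $\beta$ is the same at all points of a cell, so the $\beta$-cells partition $N$. A box $B$ lies in a single $\beta$-cell if and only if $\beta\perp V(B)$.

The next proposition says that generic vectors admit few large cells. Statements of this kind are known for generic subspace arrangements; see Athanasiadis [2] and Brakensiek, Gopi and Makam [6]. We prove the version needed here.

**Proposition 12** *The vectors $g^{i,a}$ can be chosen rational, with $O(d^2\log q)$ bits per entry, so that the following holds. For every $\beta$ and every box $B$ not contained in one $\beta$-cell,*
$$\sum_{K}\dim(K\cap B)\le\dim B-1,\tag{12}$$
*where $K$ ranges over the $\beta$-cells meeting $B$.*

**Proof:** First let the entries of the $g^{i,a}$ be real and algebraically independent over $\mathbb Q$. We claim that the subspaces $V(K)$, as $K$ ranges over the $\beta$-cells, are linearly independent. This implies (12), because the $V(K\cap B)$ are then independent subspaces of $V(B)\cap\beta^\perp$, which has dimension $\dim B-1$.

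Suppose that $\xi^1+\dots+\xi^s=0$, where $0\ne\xi^h\in V(K_h)$, the cells $K_h$ are distinct, and $s\ge2$ is minimal. Index the pairs $(i,a)$ by $j$, and let $\beta=\sum_j\lambda^h_jg^j$ be the representation belonging to $K_h$. Its support determines $K_h$, so the vectors $\lambda^h$ are distinct.

Fix an entry $g^j_\nu$. Derivations extend to field extensions in characteristic zero. There is therefore a derivation $\partial$ of $\mathbb R$ that takes the value 1 on this entry and 0 on all other entries. Apply $\partial$ to the $h$-th representation, and take the inner product with $\xi^h$. Since $\xi^h$ is orthogonal to every vector used in that representation,
$$(\partial\beta)\cdot\xi^h=\lambda^h_j\,\xi^h_\nu.$$
Summing over $h$ and varying $\nu$ gives $\sum_h\lambda^h_j\xi^h=0$ for every $j$. Choose $j$ with $\lambda_j^1\ne\lambda_j^2$. Then $\sum_h(\lambda_j^h-\lambda_j^1)\xi^h=0$ is a shorter nontrivial relation. This proves the claim.

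We now pass to rational data. For a one-dimensional box $L$, the space $V(L)$ is spanned by the vector $\xi^L$ of signed maximal minors of its $d-1$ defining vectors. The $\xi^L$ span $\mathbb R^d$. The partition into $\beta$-cells is determined by the set $\{L:\beta\cdot\xi^L=0\}$. As $\beta$ varies, these sets are exactly the flats of the matroid of the $\xi^L$. It thus suffices to preserve this matroid.

Multiply all $d\times d$ determinants of the $\xi^L$ that are nonzero as polynomials in the entries. The product is nonzero and has degree at most $\Delta=d^2(dq^{d-1})^d$. It is nonzero at some point of any grid with $\Delta+1$ values per entry. An equally spaced grid in the permitted range gives the stated encoding size. □

From now on, fix vectors as in Proposition 12.

**Proposition 13** *Let $Y\subseteq N$ and $\beta^1,\dots,\beta^s\in\mathbb R^d$. Suppose that*

1. *for every $h$, each $\beta^h$-cell meeting $Y$ has positive dimension;*
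2. *any two points of $Y$ lie in different $\beta^h$-cells for some $h$.*

*Then $|Y|\le(d-1)^2$.*

**Proof:** We show by induction on $\dim B$ that $|Y\cap B|\le1+(d-2)\dim B$ for every box $B$. Assume that $|Y\cap B|\ge2$, and choose $h$ so that two of these points lie in different $\beta^h$-cells. Let $K_1,\dots,K_b$ be the $\beta^h$-cells meeting $Y\cap B$.

Each has positive dimension, so (12) applied to $N$ gives $b\le d-1$. Applied to $B$, it gives $\sum_a\dim(K_a\cap B)\le\dim B-1$. By induction,
$$|Y\cap B|\le(d-1)+(d-2)(\dim B-1)=1+(d-2)\dim B.$$
Now take $B=N$. □

The final step is a bottleneck count in the sense of Haken [22].

**Theorem 14** *Let $d\ge2$ divide $m$. There is an instance of (1) with $m$ rows, $m+d$ positively spanning columns and encoding size polynomial in $m$, together with an intersection cut of finite split rank, such that every disjunctive proof of the cut has size at least*
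$$\frac{(1+m/d)^d}{(d-1)^2}.$$

**Proof:** Use (11) with $q=1+m/d$. Say that a line $c$ *isolates* $\sigma\in N$ if $x^\sigma$ lies in its domain, $c$ is tight at $(x^\sigma,0)$, and $\{\sigma\}$ is a $\beta(c)$-cell.

The last line isolates every $\sigma$, because the multipliers in the proof of Proposition 11 are positive. Assign each $\sigma$ to the first line that isolates it, and to a term of that line containing $x^\sigma$.

Let $Y\ne\emptyset$ be the set assigned to one term of a line $c$. Proposition 4 gives $\beta(c)=\sum_h\theta_h\beta(c_h)$, where every $c_h$ is tight at $(x^\sigma,0)$ for all $\sigma\in Y$. We verify the hypotheses of Proposition 13 for the vectors $\beta(c_h)$.

Let $\sigma\in Y$. If $c_h$ is an earlier line, its domain contains $x^\sigma$, but it does not isolate $\sigma$. The cell of $\sigma$ therefore has positive dimension. If $c_h$ is the constraint $y_{i,a}\ge0$, tightness implies $\sigma_i=a$, and the cell has dimension $d-1\ge1$.

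Next, suppose that distinct $\sigma,\tau\in Y$ share a $\beta(c_h)$-cell for every $h$. Choose $i$ with $\sigma_i\ne\tau_i$. In the basis associated with $\sigma$, every $\beta(c_h)$ has $i$-th coefficient zero. The same then holds for $\beta(c)$, contradicting that $c$ isolates $\sigma$.

Thus each term receives at most $(d-1)^2$ of the $q^d$ points. □

By Proposition 10, the bound has the optimal order $m^d$ for fixed $d$, among instances with positively spanning columns. A split proof with $s$ cuts has size $2s+1$, so the theorem also bounds split length.

**Example 15** *Let $q=2$ and $d=m$. Then (11) reads*
$$\tfrac12(1-x_i)+g^{i,0}\cdot z\ge0,\qquad\tfrac12x_i+g^{i,1}\cdot z\ge0\qquad(i=1,\dots,m).$$
*If $g^{i,a}=e^i$, then $P$ is the standard lattice-free cross-polytope, and the cut is the sum of the $m$ split cuts $z_i\ge0$. After the perturbation of Proposition 12, the integer points of $P$ are still the vertices of the unit cube. Every disjunctive proof now has size at least $2^m/(m-1)^2$, while size $2^m$ suffices.* □

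As in [15], one may add constraints $Ax\le b$. In Proposition 4 they are absorbed into the function $s$. The lower bounds of Theorems 8 and 14 therefore persist whenever the added constraints retain the cube points or the points $x^\sigma$, respectively.

## 3 Discussion

Dey's bound counts tight integer points on distinct facets. Theorem 8 shows that, already for simplices, the way those facets meet the convex hull of the tight points can encode any resolution problem. This raises the rank from logarithmic to linear, and the number of cuts from linear to exponential. Example 15 shows a limit of any bound based only on the set of tight integer points: cuts with the same such set can have proofs of linear size or need exponential size.

Like split rank, our bounds concern the exact inequality. They do not say that a substantial integrality gap survives a short proof. They also do not cover added variables or branching on continuous variables.

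Two questions remain. We have not determined the best constant in the exponent of Corollary 9. Also, its simplices contain exponentially many integer points. It would be interesting to know whether finite split length $2^{\Omega(m)}$ is possible, with polynomial encoding size, for a maximal lattice-free simplex containing only $m+1$ integer points.
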